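\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[comma,authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\btau}{\bar\tau}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sunspots in Carbon Emissions under Heterogeneous Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether payoff-irrelevant signals can move emissions in the linear Cournot model of Nutz and Stebegg, where firms disagree about climate impacts. When beliefs are commonly known, the answer is no for their two technologies. For any finite menu that includes a zero-emission technology, we find the exact condition on costs that excludes such sunspots for all commonly known beliefs and all numbers of firms; a third, nearly clean technology can violate it. If the belief of a single firm is not commonly known, every such menu admits sunspots in a suitable large economy.
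\end{abstract}

\section{Introduction}

A firm that plans a power plant has to forecast both the price of electricity and the cost of carbon, and each depends on what its competitors are about to build. Its forecast may draw on rumors and other news that say nothing about demand, costs or climate. If enough firms react to such news, reacting can become optimal. Emissions are then driven by \emph{sunspots}, and a regulator who knows all the fundamentals still cannot predict them.\footnote{The term goes back to \citep{CS}. Here different firms may see different signals, as in the correlated equilibrium of \cite{Aumann}; see also \citep{MT}.}

We study this possibility in the model of \cite{NS}. Firms face linear demand and choose a quantity and an emission intensity, the latter by mixing a dirty and an emission-free technology. Carbon is taxed at a rate proportional to total emissions, and firms agree to disagree about the constant of proportionality. Nutz and Stebegg prove that the Nash equilibrium is unique. That does not exclude sunspots, since a game with one Nash equilibrium can have many correlated equilibria.

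For the standard linear Cournot game, uniqueness of the correlated equilibrium is due to \cite{Liu}. The main general criteria require a concave potential \citep{Neyman} or a monotonicity property of the weighted payoff gradients \citep{Ui08}, in the tradition of \cite{Rosen}.\footnote{See \citep{EHL} for a review and extensions, and \citep{Ui16} for Bayesian games. In the context of emissions, \cite{Ludkovski} uses correlation to select among the equilibria of a switching game, and \cite{CCC} study the weaker notion of coarse correlated equilibrium in an abatement game.} Arguments of this type apply here if all firms hold the same belief, and also if there is only one technology. When disagreement and technology choice are both present, monotonicity fails for large numbers of firms, whatever the weights (Remark~\ref{rk:monotone}). The question is therefore tied to the two features that define the model.

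To see what the answer depends on, we allow a general convex abatement cost, common to all firms, for which the last ton of carbon has a finite marginal abatement cost. A \emph{menu} is the cost obtained by mixing finitely many technologies, one of them emission-free. We attach an explicit number $\Theta$ to each cost function and write $\sigma$ for the share of total carbon that the firms emit in a Nash equilibrium. The main findings are:

\begin{enumerate}
\item[1.] \emph{There is a sharp threshold for sunspots.} Let beliefs be commonly known. If $\sigma\Theta\le1$, the Nash equilibrium is the only correlated equilibrium. For every menu and every share $\sigma$ with $\sigma\Theta>1$, some economy with that share has sunspots.

\item[2.] \emph{Two technologies are safe, but three need not be.} The model of \cite{NS} has $\Theta=1/4$, so its correlated equilibrium is unique for all beliefs and any number of firms. Now add a technology emitting a fraction $\rho$ of what the dirty one emits, and let $t_1<t_2$ be the costs per ton of the two abatement steps. The criterion becomes
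$$
\sigma\,(1-t_1/t_2)\le 4\rho .
$$
Thus an intermediate technology that halves emissions never creates sunspots, whereas one that removes $90\%$ of them can.

\item[3.] \emph{Agreeing to disagree is essential.} For every menu, including the original one, there are large economies with sunspots in which all beliefs but one are commonly known.
\end{enumerate}

The mechanism behind the second finding involves three kinds of firms. On a certain signal, climate skeptics expand their dirty production. Nearly clean firms suspect this, expect a higher tax, and contract. Emission-free firms fill most of the gap, but their information is imperfect and enough room remains to justify the expansion. It is crucial that the contracting firms give up much output and little carbon. With two technologies they would remove as much carbon per unit as the skeptics add.

We also show that in the two-technology model with positive beliefs, firms reach the equilibrium from any initial plan by small gradient steps. For this they only need to observe total output and total carbon, and not one another's beliefs.

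Section~\ref{se:eq} sets up the model and states the threshold. Section~\ref{se:ex} evaluates it in examples and exhibits a sunspot in closed form. Section~\ref{se:private} treats private beliefs, Section~\ref{se:learning} treats learning, and Section~\ref{se:concl} concludes. Appendix~\ref{ap:unique} proves uniqueness and Appendix~\ref{ap:sunspots} constructs the sunspots. The remaining proofs are in Appendices~\ref{ap:ex} and~\ref{ap:learning}.

\section{Equilibrium}\label{se:eq}

Each of $n$ firms chooses a quantity and an amount of carbon,
$$
x_i=(q_i,k_i)\in D:=\{(q,k):0\le k\le q\}.
$$
If $q_i>0$, its intensity is $r_i=k_i/q_i$. The totals are $Q=\sum_jq_j$ and $K=K_{ex}+\sum_jk_j$, where $K_{ex}\ge0$ is exogenous. The unit cost $c:[0,1]\to(0,\infty)$ is a convex, strictly decreasing, Lipschitz function of the intensity. The total cost $C(q,k)=q\,c(k/q)$, with $C(0,0)=0$, is then convex and continuous on $D$. The profit of firm $i$, averaged over its subjective view of the climate, is
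\begin{equation}\label{eq:profit}
\pi_i=(A-Q)q_i-\beta_iKk_i-C(q_i,k_i).
\end{equation}
We call $\beta_i\ge0$ the \emph{belief} of firm $i$; it is proportional to the subjective second moment of the climate response to carbon. We assume $A>c(1)$, as otherwise nobody produces. The model of \cite{NS} is the affine case $c(r)=c(1)+(1-r)d$ with $d>0$.\footnote{We use~\eqref{eq:profit} for all $Q$. If the price is truncated to $(A-Q)^+$, an equilibrium with $Q\le A$ a.s.\ is also an equilibrium for~\eqref{eq:profit}, so our uniqueness result covers these equilibria. The sunspots below can be chosen such that $Q<A$ and $Q$ varies by less than $c(1)$. They survive truncation, because a deviation that drives the price to zero in some state makes a loss in all states that the firm considers possible.}

An \emph{information structure} is a probability space $(\Omega,\F,\mathbb P)$ with sub-$\sigma$-fields $\F_1,\dots,\F_n$. A strategy of firm $i$ is a bounded $\F_i$-measurable random variable with values in $D$. An \emph{equilibrium} is a profile in which each strategy maximizes $E[\pi_i]$ given the others. Beliefs are \emph{public} if the $\beta_i$ are constants. This is assumed everywhere except in Section~\ref{se:private}, where $\beta_i$ may be bounded and $\F_i$-measurable. A \emph{sunspot equilibrium} is an equilibrium in which $K$ is not a.s.\ a function of the beliefs.

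With public beliefs, the laws of equilibria are the correlated equilibria of the game and the constant equilibria are its Nash equilibria. A Nash equilibrium exists by \citep[Theorem~1]{Rosen}, since $\pi_i$ is continuous, concave in $x_i$, and negative for $q_i\ge A$.

For a carbon price $\tau\ge0$, let
$$
\phi(\tau)=\min_{0\le r\le1}\,[c(r)+\tau r]
$$
and let $R(\tau)$ be the set of minimizers. We call $\btau=-c'(0+)\in(0,\infty)$ the \emph{backstop price}. The function $\phi$ is concave and continuous, increases strictly from $c(1)$ to $c(0)$ on $[0,\btau]$, and is constant afterwards. We have $R(0)=\{1\}$, $0\in R(\tau)$ iff $\tau\ge\btau$, and $R(\tau)=\{0\}$ for $\tau>\btau$. Moreover, $R$ is nonincreasing: if $\tau<\tau'$, $r\in R(\tau)$ and $r'\in R(\tau')$, then $r\ge r'$.

We say that $(q,k)\in D$ is \emph{optimal at} $(\mu,\tau)$ if it maximizes $\mu q-\tau k-C(q,k)$ over $D$. By homogeneity, this means that
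\begin{equation}\label{eq:opt}
\mu\le\phi(\tau),\qquad\text{and if $q>0$, then $\mu=\phi(\tau)$ and $k/q\in R(\tau)$.}
\end{equation}

\begin{proposition}\label{pr:FOC}
Whether or not beliefs are public, a profile is an equilibrium iff each $x_i$ is a.s.\ optimal at the marginal revenue and marginal tax
$$
\mu_i=A-E[Q|\F_i]-q_i,\qquad \tau_i=\beta_i\big(E[K|\F_i]+k_i\big).
$$
\end{proposition}

The technology enters our main results through the number
\begin{equation}\label{eq:Theta}
\Theta=\sup\left\{\frac{r\,(\btau-\tau)^2}{4\btau\,[c(0)-\phi(\tau)]}:\ 0\le\tau<\btau,\ r\in R(\tau)\right\}.
\end{equation}
Here $c(0)-\phi(\tau)$ is the cost advantage over an emission-free competitor that a firm with marginal tax $\tau$ perceives. Thus $\Theta$ is large if a firm can be dirty, and far from going green, while having little advantage. For a Nash equilibrium $x^*$ we mark all quantities with a star. Its total carbon $K^*$ is positive (Lemma~\ref{le:Nash}), and we call $\sigma=1-K_{ex}/K^*$ its \emph{emission share}.

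\begin{theorem}\label{th:unique}
Let beliefs be public and $\Theta<\infty$. If the emission share of a Nash equilibrium $x^*$ satisfies $\sigma\Theta\le1$, then under any information structure every equilibrium equals $x^*$ a.s. In particular, if $\Theta\le1$, the correlated equilibrium is unique for all $n$, $A$, $K_{ex}$ and all public beliefs.
\end{theorem}

The proof measures deviations of $(Q,K)$ in a norm that depends on the Nash equilibrium. In that norm a firm may amplify a deviation, but only by an amount proportional to its own share of the carbon (Lemma~\ref{le:key}). The shares add up to $\sigma$, which explains why the number of firms does not appear.

We call $c$ a \emph{menu} if it is piecewise affine with finitely many pieces. For menus the threshold is exact.

\begin{theorem}\label{th:sharp}
Let $c$ be a menu and let $\sigma\in(0,1]$ satisfy $\sigma\Theta>1$. There exist $n$, $A$, $K_{ex}$ and public beliefs taking three values such that the game has a Nash equilibrium with emission share $\sigma$ as well as a continuum of sunspot equilibria. In the latter, each firm observes one binary signal.
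\end{theorem}

\begin{remark}\label{rk:monotone}
Theorem~\ref{th:unique} does not follow from monotonicity. For affine $c$, monotonicity with weights $w_i>0$ requires
$$
\sum_iw_i\big[u_i(U+u_i)+\beta_iv_i(V+v_i)\big]\ge0\quad\text{for all }u,v\in\R^n,
$$
where $U=\sum_ju_j$ and $V=\sum_jv_j$. Suppose that $N$ firms hold the belief $\beta>0$ and $N$ firms hold $\beta'>\beta$. After averaging over permutations, the weights take one value in each group, say $w$ and $w'$. Vectors that are constant on the groups then give $(w+w')^2\le4(1+1/N)^2ww'$, and the same inequality for $w\beta$ and $w'\beta'$. These are incompatible for large $N$ unless $\beta'/\beta\to1$.

The argument of \cite{Ui08} only needs the weighted gradients to point towards the Nash equilibrium. For two technologies we establish this weaker property in Theorem~\ref{th:learning}. For three it can fail as well: the above computation applies locally at an equilibrium where $N$ firms mix the first two technologies and $N$ firms mix the last two.
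\end{remark}

\section{Examples}\label{se:ex}

The claims of this section are verified in Appendix~\ref{ap:ex}.

\subsection{Menus}

A menu has vertices $1=\rho_1>\dots>\rho_m>\rho_{m+1}=0$ and marginal abatement costs
$$
t_j=\frac{c(\rho_{j+1})-c(\rho_j)}{\rho_j-\rho_{j+1}},\qquad 0=:t_0<t_1<\dots<t_m=\btau .
$$
We have $R(\tau)=\{\rho_j\}$ for $t_{j-1}<\tau<t_j$. For $\sigma\in(0,1]$, the condition $\sigma\Theta\le1$ is equivalent to
\begin{equation}\label{eq:menu}
\sigma\rho_j(t_m-t_j)^2\le4t_m\sum_{l=j+1}^m\rho_l(t_l-t_{l-1}),\qquad 1\le j<m .
\end{equation}

\begin{example}[Two technologies]
For affine $c$ we have $\btau=d$ and $c(0)-\phi(\tau)=d-\tau$ on $[0,d]$, so that $\Theta=1/4$. The equilibrium of \citep[Theorem~2.3]{NS} is therefore the unique correlated equilibrium.
\end{example}

\begin{example}[Three technologies]
For intensities $1>\rho>0$, condition~\eqref{eq:menu} reads $\sigma(1-t_1/t_2)\le4\rho$. If $\rho\ge1/4$, it holds for all costs. If $\rho=1/10$ and $K_{ex}=0$, sunspots occur in some economy iff $t_1<\frac35t_2$. For any $t_1<t_2$ and $\sigma>0$, the condition fails when $\rho$ is small. Hence the affine cost is a limit, even in Lipschitz norm, of menus that admit sunspots.
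\end{example}

\begin{example}[A sunspot in closed form]\label{ex:explicit}
Let the intensities be $1,\frac1{126},0$ with unit costs $10,\,11,\,42.25$, and let $A=350$ and $K_{ex}=0$. Let $(X,Y)$ be uniform on the unit circle. The following is an equilibrium.
\begin{center}
\begin{tabular}{ccccc}
number of firms & belief & signal & intensity & quantity\\ \hline
$1$ & $0$ & $Z_1=X$ & $1$ & $33+2Z_1$\\
$125$ & $108$ & $Z_2=(3Y-4X)/5$ & $1/126$ & $2+Z_2/5$\\
$32$ & $200$ & $Z_3=(X-Y)/2$ & $0$ & $3/4+Z_3$
\end{tabular}
\end{center}
Total carbon moves by more than $5\%$ in either direction, while total output moves by less than $1\%$. The realized profile is a.s.\ not a Nash equilibrium, so this is not a lottery over Nash equilibria.
\end{example}

\subsection{Smooth Abatement Costs}

\begin{example}[Power costs]\label{ex:power}
Let $c(r)=c(1)+d(1-r)^\gamma$ with $\gamma>1$. Then $\Theta\le\max\{\gamma,2\}/4$, so the correlated equilibrium is unique whenever $\gamma\le4$. This covers the abatement cost of the DICE model \citep{Nordhaus}, whose exponent lies between $2$ and $3$. As Theorem~\ref{th:sharp} is limited to menus, we do not assert that sunspots exist for $\gamma>4$.
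\end{example}

\section{Private Beliefs}\label{se:private}

Theorem~\ref{th:unique} relies on all firms facing the same total carbon $K^*$. Because of this, a firm whose belief is well below the level at which it would stop emitting must itself be a large emitter, and there cannot be many such firms. The link breaks when some firms are unsure about a competitor's belief. Then no condition on the menu or on the exogenous carbon excludes sunspots.

\begin{theorem}\label{th:private}
Let $c$ be any menu, possibly affine. Let $A>c(0)$, $K_{ex}\ge0$ and $p\in(0,1)$. There exist a finite set of firms, beliefs and a finite information structure such that:
\begin{enumerate}[(i)]
\item the belief of one firm takes two values, with probabilities $p$ and $1-p$, and all other beliefs are constant;
\item some firms observe that belief and the others do not; in addition, each firm observes at most one fair coin, which by itself is independent of that belief;
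\item there is a continuum of sunspot equilibria.
\end{enumerate}
\end{theorem}

No firm learns anything about beliefs from its coin, although the correlation between the coins depends on the uncertain belief. The probability $p$ can be arbitrarily close to one; the number of firms depends on it.

\section{Repeated Planning and Learning}\label{se:learning}

We return to affine costs and constant beliefs. Suppose that firms revise their plans over many rounds before anything is built, so that carbon does not accumulate. In each round, firm $i$ observes the planned totals $Q$ and $K$ and computes the gradient of its profit,
$$
F_i(x)=\big(A-Q-q_i-c(0),\ d-\beta_i(K+k_i)\big).
$$
It then replaces $x_i$ by the Euclidean projection of $x_i+s_iF_i(x)$ onto $D$, where $s_i>0$ is its step size. This rule makes no use of the other firms' beliefs.

\begin{theorem}\label{th:learning}
Let $c$ be affine, let all $\beta_i$ be positive constants, and let $x^*$ be the Nash equilibrium. There exists $\kappa>0$ such that
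\begin{equation}\label{eq:VS}
\sum_i\ip{F_i(x)}{x_i^*-x_i}\ge\kappa|x-x^*|^2\quad\text{for all }x\in D^n .
\end{equation}
Consequently, there exists $\bar s>0$ such that for all step sizes $s_i\in(0,\bar s]$ and all initial plans, the plans converge geometrically to $x^*$.
\end{theorem}

Inequality~\eqref{eq:VS} is a strong form of the global variational stability of \cite{MZ}. The passage from there to convergence is standard. What is new is that the inequality holds although the game is in general not monotone.

\section{Conclusion}\label{se:concl}

In the model of \cite{NS}, commonly known beliefs determine emissions no matter what signals firms receive. This rests on two features of the model. With a nearly clean intermediate technology, or with uncertainty about one firm's belief, emissions can respond to news that has no fundamental content. For menus and public beliefs the boundary is exactly $\sigma\Theta=1$. We have not determined the exact boundary for smooth costs, nor the smallest number of firms that supports a sunspot.

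\appendix

\section{Characterization and Uniqueness of Equilibrium}\label{ap:unique}

\begin{proof}[Proof of Proposition~\ref{pr:FOC}]
Let $Q_{-i}=Q-q_i$ and $K_{-i}=K-k_i$. Given $\F_i$, the action $(q,k)$ has expected profit
$$
\big(A-E[Q_{-i}|\F_i]-q\big)q-\beta_i\big(E[K_{-i}|\F_i]+k\big)k-C(q,k).
$$
Comparison with a countable dense set of actions shows that $x_i$ is a best response iff it a.s.\ maximizes this expression. The expression is a smooth concave function minus the convex function $C$. Hence $x_i$ is a maximizer iff it remains one when the smooth part is linearized at $x_i$. The gradient of that part at $x_i$ is $(\mu_i,-\tau_i)$.
\end{proof}

Let beliefs be public, fix a Nash equilibrium $x^*$, and set $P^*=A-Q^*$. If some firm $i$ produces, then $P^*=q_i^*+\phi(\tau_i^*)$; otherwise $P^*=A$. In both cases $P^*>c(1)$, so there is a unique $\ell\in(0,\btau]$ with
$$
\phi(\ell)=\min\{P^*,c(0)\}.
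$$
This is the marginal tax at which a firm stops emitting, either by going green or by leaving the market.

\begin{lemma}\label{le:Nash}
We have $K^*>0$. With $\lambda:=\ell/K^*$, the following hold.
\begin{enumerate}[(i)]
\item If $k_i^*=0$, then $\beta_i\ge\lambda$ and $x_i^*$ is optimal at $(\mu_i^*,\ell)$.
\item If $k_i^*>0$, then $\tau_i^*\le\ell$ and $q_i^*\ge\phi(\ell)-\phi(\tau_i^*)$. The numbers $\delta_i:=\ell-\tau_i^*\ge0$ and $\eta_i:=\beta_ik_i^*\ge0$ satisfy
\begin{equation}\label{eq:de}
\delta_i+\eta_i=(\lambda-\beta_i)K^*\le\ell .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If $K^*=0$, all marginal taxes vanish. As $R(0)=\{1\}$, no firm produces, and then $\mu_i^*=A>\phi(0)$ contradicts~\eqref{eq:opt}.

(i) Here $\tau_i^*=\beta_iK^*$. If $q_i^*>0$, then $0\in R(\tau_i^*)$, so that $\tau_i^*\ge\btau$ and $\mu_i^*=c(0)<P^*$. Thus $\ell=\btau$ and both claims follow. If $q_i^*=0$, then $P^*=\mu_i^*\le\phi(\tau_i^*)\le c(0)$. Thus $\mu_i^*=\phi(\ell)\le\phi(\tau_i^*)$, which gives $\ell\le\tau_i^*$ and again both claims.

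(ii) As $R(\tau_i^*)$ contains a positive intensity, $\tau_i^*\le\btau$. Moreover, $\phi(\tau_i^*)=P^*-q_i^*$. Hence $\phi(\tau_i^*)\le\phi(\ell)\le P^*$, which yields the first two claims. Finally, \eqref{eq:de} follows from $\tau_i^*=\beta_i(K^*+k_i^*)$.
\end{proof}

As is customary in aggregative games \citep[e.g.,][]{CH}, we view a firm's action as a reply to totals that include the action itself. Given numbers $U\in\R$ and $V\ge-K^*$, we call $(u,v)$ a \emph{reply of firm $i$ to $(U,V)$} if $(q,k)=(q_i^*+u,k_i^*+v)$ lies in $D$ and is optimal at
$$
\mu=\mu_i^*-(U+u),\qquad \tau=\tau_i^*+\beta_i(V+v).
$$
Adding the optimality inequalities for $(q,k)$ and $x_i^*$ gives $u(\mu-\mu_i^*)\ge v(\tau-\tau_i^*)$; that is,
\begin{equation}\label{eq:mono}
u(U+u)+\beta_iv(V+v)\le0 .
\end{equation}
If the beliefs were equal, we could simply sum this over $i$. The next lemma bounds the loss from replacing each $\beta_i$ by $\lambda$.

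\begin{lemma}\label{le:key}
Let $\theta=\max\{\Theta,1\}<\infty$. Every reply $(u,v)$ of firm $i$ to $(U,V)$ satisfies
$$
uU+\lambda vV\le\theta\,\frac{k_i^*}{K^*}\,\lambda V^2 .
$$
\end{lemma}

\begin{proof}
We drop the index $i$.

\emph{Case 1:} Suppose that $k^*=0$. Then $v\ge0$, and Lemma~\ref{le:Nash}\,(i) yields
$$
\tau=\beta(K^*+V+v)\ge\ell+\lambda(V+v).
$$
The Nash action is optimal at $(\mu^*,\ell)$, so the argument for~\eqref{eq:mono} gives
$$
-u(U+u)\ge v(\tau-\ell)\ge\lambda v(V+v).
$$
Hence $uU+\lambda vV\le0$.

\emph{Case 2:} Suppose that $k^*>0$, and let $r=k^*/q^*\in R(\tau^*)$. By~\eqref{eq:mono},
\begin{equation}\label{eq:step}
uU+\lambda vV\le-u^2-\beta v^2+(\lambda-\beta)vV .
\end{equation}
Since $\lambda\ge\beta$ by~\eqref{eq:de}, we may assume that $vV>0$.

We claim that $|v|\le r|u|$. If $\beta=0$, then $\tau=\tau^*=0$, so that $r=1$ and $v=u$. If $\beta>0$ and $v,V>0$, then $\tau>\tau^*$. As $R$ is nonincreasing, $k\le rq$ and thus $0<v\le ru$. If $\beta>0$ and $v,V<0$, we similarly have $k\ge rq$ and $0>v\ge ru$. This proves the claim. Inserting it into~\eqref{eq:step} and maximizing over $v$,
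\begin{equation}\label{eq:step2}
uU+\lambda vV\le-(r^{-2}+\beta)v^2+(\lambda-\beta)vV
\le\frac{r^2(\delta+\eta)^2}{4(1+\beta r^2)}\,\frac{V^2}{(K^*)^2}.
\end{equation}

Next, we show that $r\delta^2\le4\theta\ell q^*$. This is trivial if $\delta=0$. Otherwise $\tau^*<\ell\le\btau$, and Lemma~\ref{le:Nash}\,(ii), the concavity of $\phi$ and~\eqref{eq:Theta} yield
$$
\frac{q^*}{\delta}\ge\frac{\phi(\ell)-\phi(\tau^*)}{\ell-\tau^*}
\ge\frac{c(0)-\phi(\tau^*)}{\btau-\tau^*}
\ge\frac r{4\theta}\Big(1-\frac{\tau^*}{\btau}\Big)
\ge\frac r{4\theta}\Big(1-\frac{\tau^*}{\ell}\Big)=\frac{r\delta}{4\theta\ell}.
$$
Using also $\delta+\eta\le\ell$ and $r\eta=\beta r^2q^*$, we obtain
$$
r(\delta+\eta)^2\le r\delta^2+2\ell r\eta\le4\theta\ell q^*(1+\beta r^2).
$$
The right-hand side of~\eqref{eq:step2} is therefore at most $\theta\ell rq^*V^2/(K^*)^2=\theta(k^*/K^*)\lambda V^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
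Given an equilibrium $x$, set $(u_i,v_i)=x_i-x_i^*$ and
$$
U=\sum_iu_i,\qquad V=\sum_iv_i,\qquad U_i=E[U|\F_i],\qquad V_i=E[V|\F_i]\ge-K^*.
$$
By Proposition~\ref{pr:FOC}, $(u_i,v_i)$ is a.s.\ a reply to $(U_i,V_i)$. The tower property, Lemma~\ref{le:key} and Jensen's inequality give
$$
E[U^2+\lambda V^2]=\sum_iE[u_iU_i+\lambda v_iV_i]
\le\theta\lambda\sum_i\frac{k_i^*}{K^*}E[V_i^2]\le\theta\sigma\lambda E[V^2].
$$
As $\theta\sigma\le1$, it follows that $U=0$ a.s. Now~\eqref{eq:mono} reads
\begin{equation}\label{eq:last}
u_i^2+\beta_iv_i(V_i+v_i)\le0 .
\end{equation}
If $\beta_i=0$, then $v_i=u_i=0$. Thus $v_i(V_i+v_i)\le0$ for every $i$. Summing and taking expectations yields $E[V^2]+\sum_iE[v_i^2]\le0$. Hence all $v_i$ vanish a.s., and by~\eqref{eq:last} so do all $u_i$.
\end{proof}

\section{Construction of Sunspots}\label{ap:sunspots}

Theorems~\ref{th:sharp} and~\ref{th:private} follow from one perturbation lemma. As in the analysis of quadratic Gaussian games by \cite{BM}, the equilibrium conditions are reduced to conditions on covariances. We use binary signals so that the constraints on the actions are respected.

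Consider an equilibrium on a finite probability space $(\Omega,\F,\mathbb P)$, an event $B$ of positive probability, and three disjoint groups of $N_1,N_2,N_3$ firms. Quantities common to group $g$ carry the index $g$. We assume that for each $g$ there is an event $B_g\supseteq B$ with the following properties, for all firms $i$ in the group:
\begin{enumerate}[(a)]
\item $B_g$ is an atom of $\F_i$;
\item on $B_g$, the belief of firm $i$ is $\beta_g$, its quantity is positive, and its marginal tax lies in an open interval on which $R\equiv\{r_g\}$.
\end{enumerate}
Let $p_g=\mathbb P(B|B_g)$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean norm and the $1$-norm.

\begin{lemma}\label{le:construct}
Let $\xi_1,\xi_2,\xi_3\in\R^2\setminus\{0\}$, $U=\sum_g\xi_g$ and $V=\sum_gr_g\xi_g$. Suppose that $V\ne0$ and
\begin{equation}\label{eq:cond}
-N_g\ip{\xi_g}{U+\beta_gr_gV}\ge(1+\beta_gr_g^2)\Big(\frac{2|\xi_g|_1^2}{p_g}-|\xi_g|^2\Big),\qquad g=1,2,3 .
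\end{equation}
Then the firms in the groups can be given fair coins $\zeta_i\in\{-1,1\}$, each independent of $\F$, such that the enlarged information structure has a continuum of equilibria in which $K$ is not $\F$-measurable.
\end{lemma}

\begin{proof}
Define $w_g>0$ by
\begin{equation}\label{eq:w}
(1+\beta_gr_g^2)\Big(\frac{2w_g^2}{p_g}-|\xi_g|^2\Big)+N_g\ip{\xi_g}{U+\beta_gr_gV}=0 .
\end{equation}
By~\eqref{eq:cond}, this is possible and $w_g\ge|\xi_g|_1$. Let $\omega$ be uniform on $\{-1,1\}^2$ and independent of $\F$. Given $\F$ and $\omega$, draw the signs $\zeta_i$ independently with
$$
E[\zeta_i|\F,\omega]=\one_B\ip{\xi_g}{\omega}/w_g\in[-1,1]\qquad\text{for $i$ in group $g$.}
$$
Each $\zeta_i$ is a fair coin given $\F$. Firm $i$ now observes $\F_i$ and $\zeta_i$, and nobody observes $\omega$. Let firm $i$ in group $g$ change its quantity and carbon by
$$
u_i=\eps\,\frac{w_g}{N_g}\,\zeta_i\one_{B_g},\qquad v_i=r_gu_i .
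$$
Firms outside the groups keep their actions. These remain optimal because $E[u_j|\F]=0$ for all $j$.

Let $i$ be in group $g$ and let $j\ne i$ be in group $h$. As both coins are fair given $\F$,
$$
E[\zeta_j|\F,\zeta_i]=\zeta_iE[\zeta_i\zeta_j|\F]=\zeta_i\one_B\frac{\ip{\xi_g}{\xi_h}}{w_gw_h},
\qquad\text{so}\qquad
E[u_j|\F_i,\zeta_i]=\eps\zeta_i\,p_g\one_{B_g}\frac{\ip{\xi_g}{\xi_h}}{w_gN_h}.
$$
Outside $B_g$, the action of firm $i$ and the pair $(\mu_i,\tau_i)$ are thus unchanged. On $B_g$, the change in $r_g\tau_i-\mu_i$ is
\begin{multline*}
2(1+\beta_gr_g^2)u_i+\sum_{j\ne i}E[u_j+\beta_gr_gv_j|\F_i,\zeta_i]\\
=\frac{\eps\zeta_ip_g}{w_gN_g}\Big[(1+\beta_gr_g^2)\Big(\frac{2w_g^2}{p_g}-|\xi_g|^2\Big)+N_g\ip{\xi_g}{U+\beta_gr_gV}\Big],
\end{multline*}
where the term $-|\xi_g|^2$ accounts for the omission of $j=i$. This vanishes by~\eqref{eq:w}. For small $\eps>0$, the quantity stays positive and $\tau_i$ stays in the interval from (b), on which $\phi$ is affine with slope $r_g$. Hence~\eqref{eq:opt} continues to hold and the new profile is an equilibrium.

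Finally, $E[\sum_iv_i|\F,\omega]=\eps\one_B\ip V\omega$. As $V\ne0$, total carbon is not $\F$-measurable.
\end{proof}

In the next two proofs, $\rho=\rho_m$ is the smallest positive intensity on the menu and $N$ is a large integer.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Choose $\tau<\btau$ and $r\in R(\tau)$ such that $\Delta:=c(0)-\phi(\tau)>0$ satisfies
\begin{equation}\label{eq:violate}
\sigma r(\btau-\tau)^2>4\btau\Delta .
\end{equation}
We may assume that $\tau\in(t_{j-1},t_j)$ and $r=\rho_j$ for some $j$. Indeed, if $\tau=t_j$ with $j\ge1$, we increase $r$ to $\rho_j$ and decrease $\tau$ slightly, and if $\tau=0$, we increase $\tau$ slightly.

\emph{Step 1: The Nash equilibrium.} Let $\delta=N^{-2}$ and consider the following groups.
\begin{center}
\begin{tabular}{ccccc}
$g$ & $N_g$ & $\tau_g$ & $r_g$ & $q_g$\\ \hline
$1$ & $N$ & $\tau$ & $r$ & $\Delta+\delta$\\
$2$ & $N^2$ & $\btau-\delta$ & $\rho$ & $(1+\rho)\delta$\\
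$3$ & $N^2$ & $2\btau$ & $0$ & $\delta$
\end{tabular}
\end{center}
For large $N$ we have $\tau_2\in(t_{m-1},t_m)$, and $q_g+\phi(\tau_g)=c(0)+\delta$ for all $g$. Set
$$
A=c(0)+\delta+\sum_gN_gq_g,\quad K^*=\frac1\sigma\sum_gN_gr_gq_g,\quad K_{ex}=(1-\sigma)K^*,\quad\beta_g=\frac{\tau_g}{K^*+r_gq_g}.
$$
By Proposition~\ref{pr:FOC}, this is a Nash equilibrium with emission share $\sigma$. It satisfies (a) and (b) on the trivial probability space, with $p_g=1$. As $K^*/N\to r\Delta/\sigma$,
$$
N\beta_1\to b_1:=\frac{\sigma\tau}{r\Delta},\qquad N\beta_2\to b_2:=\frac{\sigma\btau}{r\Delta}.
$$

\emph{Step 2: The vectors.} For $\eta>0$ and $W\in\R^2$ to be chosen, let
$$
\xi_1=(1,0),\quad V=\Big(\frac{r(b_2-b_1)}{2b_2},\,\eta\Big),\quad \xi_2=\frac{V-r\xi_1}{\rho},\quad \xi_3=\frac WN-\xi_1-\xi_2 .
$$
Then $\sum_gr_g\xi_g=V\neq0$ and $U=W/N$. Consider
\begin{align*}
L_1&=-\ip{\xi_1}W-b_1r\ip{\xi_1}V-1,\\
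L_2&=-\ip{\xi_2}W-b_2\ip{V-r\xi_1}V,\\
L_3&=\ip{\xi_1+\xi_2}W .
\end{align*}
Their sum does not depend on $W$:
$$
L_1+L_2+L_3=\frac{r^2(b_2-b_1)^2}{4b_2}-b_2\eta^2-1=\frac{\sigma r(\btau-\tau)^2}{4\btau\Delta}-1-b_2\eta^2 .
$$
By~\eqref{eq:violate}, we can fix $\eta>0$ such that the sum is positive. Since $\xi_1$ and $\xi_2$ are linearly independent, we can then fix $W$ such that $L_1=L_2=L_3>0$.

Now let $N\to\infty$. For $g=1$, the difference of the two sides of~\eqref{eq:cond} tends to $L_1$. For $g=2,3$, the left-hand side is $N(L_g+o(1))$ and the right-hand side is bounded. All $\xi_g$ are nonzero for large $N$, so Lemma~\ref{le:construct} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:private}]
\emph{Step 1: An equilibrium without sunspots.} Let $\Omega$ consist of two states $B$ and $B^c$, with $\mathbb P(B)=p$. There is a firm $0$ and there are three groups. All firms except those in group $1$ observe the state. Let $z=A-c(0)$, fix $0<y<\min\{z/4,\ \rho(t_m-t_{m-1})/3\}$, and set
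$$
\delta=\frac{z-3y}{N^2+1}\ \text{ on }B,\qquad\delta=\frac{z-4y}{N^2+N+1}\ \text{ on }B^c .
$$
Quantities and intensities are as follows.
\begin{center}
\begin{tabular}{lccc}
& size & $(q,r)$ on $B$ & $(q,r)$ on $B^c$\\ \hline
firm $0$ & $1$ & $(y,\rho)$ & $(3y,\rho)$\\
group $1$ & $N$ & $(y/N,\rho)$ & $(y/N,\rho)$\\
group $2$ & $N$ & $(y/N,\rho)$ & $(\delta,0)$\\
group $3$ & $N^2$ & $(\delta,0)$ & $(\delta,0)$
\end{tabular}
\end{center}
Then $A-Q=c(0)+\delta$ in both states. Total carbon is $K_B:=K_{ex}+3\rho y$ on $B$ and $K_B+\rho y$ on $B^c$.

Wherever firm $i$ emits, we define its belief by
$$
\beta_i\big(E[K|\F_i]+k_i\big)=\btau-\frac{q_i-E[\delta|\F_i]}{\rho}.
$$
For large $N$, this marginal tax lies in $(t_{m-1},t_m)$. Hence $\phi(\tau_i)=c(0)+E[\delta|\F_i]-q_i=\mu_i$ and~\eqref{eq:opt} holds. The formula gives firm $0$ two distinct beliefs and group $1$ a constant belief $\beta_1$. It gives group $2$ a belief $\beta_2$ on $B$, which we use on $B^c$ as well. We have
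$$
\beta_1\to b_1:=\btau/E[K],\qquad\beta_2\to b_2:=\btau/K_B>b_1 .
$$
Finally, let $\beta_3=2\btau/K_B$. Wherever a firm does not emit, $\mu_i=c(0)$, and $\tau_i>\btau$ for large $N$. Thus the profile is an equilibrium. It satisfies (a) and (b) with $B_1=\Omega$ and $B_2=B_3=B$, where $r_1=r_2=\rho$ and $r_3=0$.

\emph{Step 2: The vectors.} Let $U=(1,0)$ and $S=(2,1)$. As $b_1\ne b_2$, the vectors $e_g=U+b_g\rho^2S$, $g=1,2$, are linearly independent. Hence there is $\xi_1\in\R^2$ with
$$
\ip{\xi_1}{e_1}=\ip{S-\xi_1}{e_2}=-1 .
$$
Set $\xi_2=S-\xi_1$ and $\xi_3=U-S$. Then $V=\rho S\ne0$ and $\ip{\xi_3}U=-1$. Thus $\ip{\xi_g}{U+\beta_gr_gV}\to-1$ for all three groups; in particular, $\xi_g\ne0$. The left-hand sides of~\eqref{eq:cond} tend to infinity while the right-hand sides are bounded, so Lemma~\ref{le:construct} applies for large $N$. Since $\F$ is generated by the belief of firm $0$, the resulting equilibria are sunspot equilibria.
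\end{proof}

\section{Proofs for Section~\ref{se:ex}}\label{ap:ex}

We use that $c(0)-\phi(\tau)=\int_\tau^{\btau}\phi'(t)\,dt$, where $\phi'(t)\in R(t)$ for a.e.\ $t$.

\begin{proof}[Proof of~\eqref{eq:menu}]
The largest element of $R(\tau)$ is $\rho_j$ for $\tau\in(t_{j-1},t_j]$, and $\rho_1$ for $\tau=0$. Thus $\sigma\Theta\le1$ iff for each $j$ the function
$$
f_j(\tau)=4\btau[c(0)-\phi(\tau)]-\sigma\rho_j(\btau-\tau)^2
$$
is nonnegative on $[t_{j-1},t_j]$. There, $f_j'=\rho_j[2\sigma(\btau-\tau)-4\btau]<0$, so the condition is $f_j(t_j)\ge0$. This is~\eqref{eq:menu} for $j<m$, and it is trivial for $j=m$.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:explicit}]
All quantities are positive, $Q=307-2X-Y$, $t_1=126/125$ and $t_2=126\cdot31.25$. By reflection symmetry, the conditional expectation of $(X,Y)$ given a linear form is the corresponding orthogonal projection. Hence
$$
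E[Q|Z_1]=307-2Z_1,\qquad E[Q|Z_2]=307+Z_2,\qquad E[Q|Z_3]=307-Z_3 .
$$
The marginal revenues of the three groups are therefore $10$, $41-\frac65Z_2$ and $42.25$.

The first firm has $\tau_i=0$, and $\phi(0)=10$. The last group has $\tau_i\ge200\cdot31>t_2$, so that $\phi(\tau_i)=42.25$. In the middle group, $K+k_i=35+2X+Z_2/5$ and $E[X|Z_2]=-\frac45Z_2$. Thus
$$
\tau_i=108\big(35-\tfrac75Z_2\big)=126\big(30-\tfrac65Z_2\big)\in(t_1,t_2)
$$
and $\phi(\tau_i)=11+\tau_i/126=41-\frac65Z_2$. This verifies~\eqref{eq:opt} for all firms.

Total carbon is $K=(4408+232X+15Y)/126$. If the realized profile is a Nash equilibrium, the last group must satisfy $A-Q-q_i=42.25$. This means $X+Y=0$, which has probability zero.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:power}]
Let $a=1/(\gamma-1)$ and $s=\tau/\btau<1$. Then $R(\tau)=\{1-s^a\}$ and
$$
c(0)-\phi(\tau)=(\btau-\tau)\int_0^1\big[1-(s+y-sy)^a\big]\,dy .
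$$
If $a\ge1$, convexity bounds the integrand below by $(1-s^a)(1-y)$. If $a\le1$, concavity gives $(s+y-sy)^a+(sy)^a\le s^a+y^a$, so the integrand is at least $(1-s^a)(1-y^a)$. In both cases the integral is at least $(1-s^a)/\max\{\gamma,2\}$. The claim follows from~\eqref{eq:Theta}.
\end{proof}

\section{Proofs for Section~\ref{se:learning}}\label{ap:learning}

\begin{proof}[Proof of Theorem~\ref{th:learning}]
We use the notation of Lemma~\ref{le:Nash}; here $C(q,k)=c(0)q-dk$ and $\btau=d$. Given $x\in D^n$, let $(u_i,v_i)=x_i-x_i^*$, with sums $U$ and $V$, and let $y=V/K^*\ge-1$. Set $G_i=\ip{F_i(x)}{x_i^*-x_i}$.

\emph{Case 1:} Suppose that $k_i^*=0$. Then
$$
G_i=\big[(c(0)-\mu_i^*)u_i+(\ell-d)v_i\big]+u_i(U+u_i)+v_i\big(\beta_i(K+k_i)-\ell\big).
$$
By Lemma~\ref{le:Nash}\,(i), the square bracket is nonnegative and $\beta_i\ge\lambda$. As $v_i\ge0$, it follows that
$$
G_i-u_iU-\lambda v_iV\ge u_i^2+\lambda v_i^2 .
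$$

\emph{Case 2:} Suppose that $k_i^*>0$. Then $\mu_i^*=c(0)-(d-\tau_i^*)$ and
$$
G_i=(d-\tau_i^*)(u_i-v_i)+u_i(U+u_i)+\beta_iv_i(V+v_i).
$$
If $\tau_i^*=d$, then $\delta_i=0$. If $\tau_i^*<d$, then $k_i^*=q_i^*\ge\delta_i$, $u_i-v_i=q_i-k_i\ge0$ and $d-\tau_i^*\ge\delta_i\ge-\delta_iy$. In both situations,
$$
(d-\tau_i^*)(u_i-v_i)\ge-\delta_iy(u_i-v_i)\qquad\text{and}\qquad\delta_i\le k_i^* .
$$
Moreover, $\beta_iV=\lambda V-(\delta_i+\eta_i)y$ by~\eqref{eq:de}. Recalling that $\eta_i=\beta_ik_i^*$ and $\delta_i+\eta_i\le\ell$, we obtain
\begin{align*}
G_i-u_iU-\lambda v_iV&\ge u_i^2-\delta_iyu_i+\beta_iv_i^2-\eta_iyv_i\\
&\ge\tfrac12(u_i^2+\beta_iv_i^2)-\tfrac12(\delta_i^2+\eta_ik_i^*)y^2\\
&\ge\tfrac12(u_i^2+\beta_iv_i^2)-\tfrac12(k_i^*/K^*)\lambda V^2 .
\end{align*}

Summing over all firms yields
$$
\sum_iG_i\ge U^2+\tfrac12\lambda V^2+\kappa|x-x^*|^2,\qquad\kappa:=\tfrac12\min\{1,\lambda,\beta_1,\dots,\beta_n\},
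$$
which proves~\eqref{eq:VS}.

Let $L$ be the Lipschitz constant of the affine map $F=(F_1,\dots,F_n)$. Set $\bar s=\kappa/L^2$ and $H(x)=\sum_i|x_i-x_i^*|^2/s_i$. If $x'$ is the revision of $x$, the variational inequality for the projection and~\eqref{eq:VS} at $x'$ give
\begin{align*}
H(x')&\le H(x)-|x'-x|^2/\bar s+2\ip{F(x)}{x'-x^*}\\
&\le H(x)-|x'-x|^2/\bar s+2L|x'-x|\,|x'-x^*|-2\kappa|x'-x^*|^2\\
&\le H(x)-\kappa|x'-x^*|^2 .
\end{align*}
Hence $H(x')\le H(x)/(1+\kappa\min_is_i)$, and the convergence is geometric.
\end{proof}

\end{document}
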